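# The Number of Updates Needed by On-Line Density Estimators of Hössjer–Holst Type

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider kernel estimators in which each new term receives the current bandwidth from a nonrandom sequence decreasing to zero, and selected old terms are recomputed with that bandwidth. Hössjer and Holst use of order $n$ such updates to approach the efficiency of the off-line estimator. We let the data select the terms, and find the exact order of the number of updates needed for a given integrated risk on a compact interval. Suppose the density is sufficiently smooth, positive around the interval, and not linear on it. With the normal kernel, $bn^{3/5}$ updates give an efficiency of order $b^{5/3}$ as $b\to\infty$. Risk $O(n^{-\rho})$, $4/5<\rho<1$, costs of order $n^\gamma$ updates, where $\gamma=\max\{3\rho/4,(3\rho-2)/(2-\rho)\}$. No bounded second-order kernel improves these orders. We also treat higher order kernels and derivatives.**

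***Index Terms*—Efficiency, integrated mean-squared error, kernel density estimator, lower bound, on-line density estimator, update complexity.**

## I. INTRODUCTION

Suppose that independent observations $X_1,X_2,\ldots$ from an unknown density $f$ arrive one at a time. For a kernel $K$, write $K_h(x)=K(x/h)/h$. Given bandwidths $\{h_n\}$, the off-line estimator and the recursive estimator of Wolverton and Wagner [11] are

$$\hat f_{OFL,n}(x)=\frac1n\sum_{i=1}^nK_{h_n}(x-X_i),\qquad \hat f_{REK,n}(x)=\frac1n\sum_{i=1}^nK_{h_i}(x-X_i).$$

The first recomputes all old terms at each step. The second recomputes none, and has relative efficiency $0.9295$ for second-order kernels. Hall and Patil [5] call an estimator on-line if it uses $O(1)$ operations per observation, and they reach efficiencies near $0.9448$. Hössjer and Holst [6] keep the terms in a queue and give $M-1$ old terms the current bandwidth at each step. This yields $0.99765$ for $M=2$, and the efficiency tends to one as $M\to\infty$.

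We ask how many updates of this kind are really needed. Nothing is changed in the recursion of [6] except the choice of terms, which may now depend on the data. For second-order kernels and integrated risk on a compact interval, under the conditions of Sections III and IV, the answer has three parts.

1. With bandwidths of order $n^{-1/5}$, a total of $o(n^{3/5})$ updates gives no first-order improvement over $\hat f_{REK,n}$.
2. With $bn^{3/5}$ updates, the best efficiency is of order $b^{5/3}$ as $b\to\infty$. In particular, the off-line estimator can be beaten while a vanishing fraction of the terms is updated.
3. Risk $O(n^{-\rho})$, $4/5<\rho<1$, can be attained with $O(n^\gamma)$ updates, but not with $o(n^\gamma)$, where $\gamma=\max\{3\rho/4,(3\rho-2)/(2-\rho)\}$. The two expressions cross at $\rho=(\sqrt{33}-3)/3\approx0.915$.

The upper bounds use the normal kernel and a known positive lower bound for $f$ around the interval. They need at most one update and $O(1)$ operations per step. The lower bounds hold at each fixed $f$, even for rules that know $f$.

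Later work on efficiency includes Kong and Xia [8], who optimize over a class of sequential updating schemes, and Yang and Yao [12], who approach efficiency one in regression by storing statistics for several candidate bandwidths. Quan and Lin [9] give lower bounds on memory. We know of no earlier lower bound on the number of updates chosen from the data. Rates faster than $n^{-4/5}$ are of course available by other means, such as higher order kernels, variable bandwidths [1], or moving the data [4]. Here the kernel, weights, locations, and bandwidth sequence are all fixed.

Our construction undersmooths and then selects updates that cancel the excess noise. Cancelling sampling noise by on-line choices is the idea behind the thinning method of Dwivedi *et al.* [3], where the target distribution is known. We also borrow from the bounded-velocity and finite-fuel follower problems of Beneš, Shepp, and Witsenhausen [2], from Kingman's bound for queues [7], and from rounding by deficits, cf. Tijdeman [10]. The versions we need are proved below.

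## II. DEFINITION OF THE ESTIMATORS

Let $h_1\ge h_2\ge\cdots$ be nonrandom and tend to zero. An *updating rule* selects at step $n$ a set $U_n\subset\{1,\ldots,n-1\}$, using $X_1,\ldots,X_n$ and possibly independent randomization. Put $\tau_n(i)=n$ for $i\in U_n\cup\{n\}$ and $\tau_n(i)=\tau_{n-1}(i)$ otherwise. The estimator and the total number of updates are

$$\hat f_n(x)=\frac1n\sum_{i=1}^nK_{h_{\tau_n(i)}}(x-X_i),\qquad B_n=\sum_{m=1}^n|U_m|.\tag{1}$$

The rule in [6] has $B_n\sim(M-1)n$.

Fix a compact interval $J\subset(0,1)$ of positive length, an even kernel order $r\ge2$, and a derivative $s\ge0$. The risk is

$$R_n=E\int_J\big(\hat f_n^{(s)}-f^{(s)}\big)^2.$$

Define

$$\rho_0=\frac{2r}{2r+2s+1},\quad\rho_1=\min\Big\{1,\frac{2r}{r+s+1}\Big\},\quad\gamma_0=\frac{r+s+1}{2r+2s+1},\quad\lambda=\frac{r-s-1}{2s+1}.$$

The off-line rate is $n^{-\rho_0}$. For $\rho_0\le\rho<\rho_1$, let

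$$\gamma_1=\frac{\rho(r+s+1)}{2r},\qquad\gamma_2=\frac{\rho-2\lambda(1-\rho)}{2-\rho},\qquad\gamma=\max\{\gamma_1,\gamma_2\}.\tag{2}$$

Then $1/2<\gamma<1$. At $\rho=\rho_0$ we have $\gamma=\gamma_1=\gamma_0>\gamma_2$.

We now construct a rule for the kernel given by

$$\int K(u)e^{-2\pi\mathrm i\omega u}\,du=\exp(-\omega^r).\tag{3}$$

This is a Schwartz function and a kernel of order $r$. For $r=2$ it is a normal density. The parameters of the rule are $\rho$, a lower bound $f_*>0$ for $f$ on $[0,1]$, and a number $c\in(0,1]$. We take $c=1$ when $\rho>\rho_0$.

*Epochs and pools.* For $N$ a power of two, epoch $N$ consists of the steps $N<n\le2N$. Set

$$\varepsilon=cN^{-\rho/2},\quad h=\varepsilon^{1/r},\quad Q=h^{-(r+s+1)}+N^{\gamma_2},\quad q=Q/N,\quad\Delta=\lceil N^2h^{2r+2s+1}\rceil.$$

We use $h_n=h$ throughout the epoch, and $h_1=h_2$. The epoch will contain at most $Q\asymp N^\gamma$ updates. It is divided into rounds of $\Delta$ steps, where $1/(q^2h)\le\Delta\le N$.

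Let $N'$ be the least power of two that is at least $8Q/f_*$. The *pool* of epoch $N$ is the first or second half of the observations of epoch $N'$, according to the parity of $\log_2N$. Only pool terms are updated. Replacing $N$ by $4N$ multiplies $Q$ by $4^\gamma+o(1)>2$, so the pools are eventually disjoint. Thus all terms in a pool still have their common original bandwidth $H$. Each of $q$, $H$, and $h/H$ has the order of a negative power of $N$. No updates are made in finitely many initial epochs, and from now on $N$ is assumed large.

*The effect of an update.* We work on the circle $[0,1)$, with $e_k(y)=e^{2\pi\mathrm iky}$. Let $K_h^\circ$ be the periodization of $K_h$, and put $\Gamma=K_h^\circ-K_H^\circ$. Its Fourier coefficients satisfy

$$0\le\hat\Gamma(k)=e^{-(hk)^r}-e^{-(Hk)^r}\le e^{-(hk)^r}\min\{1,(Hk)^r\}.\tag{4}$$

Let $L_0$ be the largest power of two not exceeding $(N\varepsilon^2)^{1/(2s+1)}$, and $L_1$ the least power of two that is at least $h^{-1}\log N$. For powers of two $L_0\le L\le L_1$, define

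$$\psi_L=\sum_{L\le|k|<2L}\frac{e_k}{1-\exp\{-(H^r-h^r)k^r\}},\qquad\theta_L=1+(HL)^{-r}.$$

Then $\Gamma*\psi_L$ is the part of $K_h^\circ$ in the band $L\le|k|<2L$. The coefficients of $\psi_L$ are at most a constant times $\theta_L$.

Let $V_L$ have Fourier coefficients equal to one for $L\le|k|\le2L$, zero for $|k|\le L/2$ and $|k|\ge4L$, and linear in between. For a function $z$ on the grid $\mathcal G_L=\{j/(8L):0\le j<8L\}$, put

$$P_Lz=\frac1{8L}\sum_{y\in\mathcal G_L}z(y)V_L(\cdot-y).$$

The operator $P_L$ reproduces trigonometric polynomials in the band $L\le|k|<2L$ from their grid values. Moreover,

$$\int_0^1P_Lz=0,\qquad\|P_Lz\|_\infty\le6\max|z|,\qquad\|P_Lz\|_2^2\le\frac1{8L}\sum_yz(y)^2.\tag{5}$$

The second relation holds because $V_L$ is a combination of four Fejér kernels with coefficients $2,-1,-2,1$, each kernel being nonnegative with grid average one. The third follows from the discrete Parseval identity.

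*Following the noise.* Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $(0,1)$ and equal to one near $J$. Define

$$W_{L,m}(y)=\sum_{i=N+1}^{N+m}\chi(X_i)\psi_L(y-X_i).$$

We follow this random walk at a bounded speed $a_L$, where

$$w_L=L^{s+1}\theta_Le^{-(hL/2)^r},\qquad\Lambda=\sum_Lw_L^{1/2},\qquad a_L=\frac{q\,w_L^{1/2}}{6\Lambda}.$$

For $y\in\mathcal G_L$, set $F_{L,t}(y)=0$ for $t\le0$. For $t=1,2,\ldots$, let $F_{L,t}(y)$ be the number closest to $W_{L,t\Delta}(y)$ among those within $a_L\Delta$ of $F_{L,t-1}(y)$. Here $W_{L,t\Delta}(y)$ may be computed with an error of at most one. Interpolate linearly between integer values of $t$.

Let $\mu_m$ be the measure on $[0,1)$ with density

$$qm-\sum_LP_LF_{L,\,m/\Delta-2}.\tag{6}$$

By (5), its total mass is $qm$, and the density of $\mu_m-\mu_{m-1}$ lies in $[0,2q]$. The scheme rounds $\mu_m$ to a counting measure $\nu_m$ of updated observations.

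I. *Before the epoch*

1) Divide $[0,1)$ into dyadic cells of length $\delta$, where $\log^2N\le Q\delta<2\log^2N$.
2) List the pool observations in each cell, and put $\nu_0=0$.

II. *At step $N+m$, $1\le m\le N$*

1) Add the new term with bandwidth $h$. If $\lfloor qm\rfloor=\lfloor q(m-1)\rfloor$, put $\nu_m=\nu_{m-1}$ and do nothing more.
2) Otherwise, descend from $[0,1)$ to a cell, always entering the half $I$ with the larger deficit $\mu_m(I)-\nu_{m-1}(I)$. Deficits may be computed with an error of at most $1/2$.
3) Update an unused pool observation in that cell, and form $\nu_m$ by adding a unit mass at its location. If none remains, update nothing and add the mass at the left endpoint of the cell.

*Operation count.* Arithmetic, integer parts, and evaluations of elementary functions, $\chi$, and $K^{(s)}$ count as single operations. Once $U_n$ is known, $\hat f_n^{(s)}(x)$ follows from $\hat f_{n-1}^{(s)}(x)$ with at most three kernel evaluations. The selection, which serves all $x$, also takes $O(1)$ operations per step.

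To see this, take an equispaced grid whose size $G\asymp L_1/q$ is a power of two. For $|k|\le4L_1$, expanding $e_k$ in $p$ Taylor terms about the nearest grid point $u$ leaves an error $O(q^p)$. All coefficients above are bounded by a power of $N$, so a fixed $p$ gives the required accuracy. When $X_i$ arrives, add $\chi(X_i)(X_i-u)^j$, $0\le j<p$, to counters at $u$.

After round $t$, a total of $O(\log N)$ fast Fourier transforms of length at most $G$ gives the $W_{L,t\Delta}$, the $F_{L,t}$, and Taylor tables for an antiderivative of $\sum_LP_LF_{L,t}$. Each deficit then costs $O(1)$ operations. By the delay in (6), the updates of round $t+2$ can therefore be listed during round $t+1$, at a cost of

$$O\big(G\log^2N+(q\Delta+1)\log N\big)=o(\Delta).$$

The preparations for the epoch and its first two rounds cost $o(N)$ and are spread over the preceding epoch. As in [6], the storage is $O(n)$.

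## III. RISK EFFICIENCY

We use the following assumptions.

i) The density $f$ and its first $r+s$ derivatives are bounded and continuous, and $f\ge f_*>0$ on $[0,1]$.

ii) If $\rho>\rho_0$, then $f$ belongs to the $L^2$ Sobolev space of order $\beta$, where $\rho=2(\beta-s)/(2\beta+1)$.

Thus $n^{-\rho}$ is the usual minimax rate for the smoothness assumed. At $\rho=\rho_0$ the same formula gives $\beta=r+s$.

*Theorem 1:* Let $\rho_0\le\rho<\rho_1$, and assume i) and ii). The on-line rule of Section II, with the kernel (3), satisfies

$$R_n=O(n^{-\rho}),\qquad B_n=O(n^\gamma),$$

where the bound on $B_n$ is deterministic. If $\rho=\rho_0$, there is a constant $C$, independent of $c\in(0,1]$, such that

$$\limsup_{n\to\infty}n^{\rho_0}R_n\le Cc^2,\qquad\limsup_{n\to\infty}n^{-\gamma_0}B_n\le Cc^{-(r+s+1)/r}.$$

*Proof:* The bounds on $B_n$ follow by summing $Q$ over the epochs. Below, constants $C$ do not depend on $c$, although the size required of $N$ may.

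The first $m$ steps of epoch $N$ contribute

$$\mathcal E_m=\sum_{i=N+1}^{N+m}\big(K_h(\cdot-X_i)-f\big)+\sum_{i\text{ updated}}(K_h-K_H)(\cdot-X_i)$$

to $n(\hat f_n-f)$. It suffices to prove, uniformly in $m\le N$, that

$$\Big(E\int_J(\mathcal E_m^{(s)})^2\Big)^{1/2}\le CN\varepsilon.\tag{7}$$

Indeed, $N\varepsilon$ grows geometrically over the epochs, so Minkowski's inequality then gives the risk bounds.

*Step 1: Rounding.* A descent starts from a deficit of at least one. If an interval has deficit $d\ge-1$, the chosen half has deficit at least $(d-1)/2\ge-1$. Since $\mu_m$ increases with $m$, induction gives

$$\mu_m(I)-\nu_m(I)\ge-2$$

for all dyadic intervals of length at least $\delta$.

A cell is therefore selected at most $2Q\delta+2$ times. Its number of pool observations is binomial with mean at least $4Q\delta$. By Chernoff's bound and a union bound, the probability that some cell runs out is smaller than any negative power of $N$. All functions involved are bounded by a power of $N$, so this event contributes $o(1)$ to (7).

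If $y$ is a cell endpoint, both $[0,y)$ and its complement are unions of $O(\log N)$ disjoint dyadic intervals. The total deficit lies in $[0,1)$. Allowing for one partial cell, we obtain

$$\sup_y\big|(\nu_m-\mu_m)([0,y))\big|\le C\log^2N.$$

Integration by parts and $h^{-s-1}\le\varepsilon Q$ now give

$$\|\Gamma^{(s)}*(\nu_m-\mu_m)\|_\infty\le Ch^{-s-1}\log^2N=o(N\varepsilon).\tag{8}$$

*Step 2: Reduction to the ends of rounds.* Regard $\tilde f=\chi f$ as periodic, and put

$$Z_m=\sum_{i=N+1}^{N+m}\big(\chi(X_i)K_h^\circ(\cdot-X_i)-\tilde f\big),\qquad\|Z\|_*=\Big(E\int_0^1(Z^{(s)})^2\Big)^{1/2}.$$

Since $K$ is a Schwartz function, inserting $\chi$ and periodizing change $\mathcal E_m^{(s)}$ by $o(1)$ on $J$. By (8), it remains to bound $\|Z_m+\Gamma*\mu_m\|_*$.

If $|m-m'|\le3\Delta$ and $m,m'\le N$, separating variance and bias gives

$$\|Z_m-Z_{m'}\|_*\le C(\Delta h^{-2s-1})^{1/2}+CNh^r\le CN\varepsilon.$$

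Convolution with $\Gamma$ removes the constant in (6), and $F_{L,t}$ is interpolated linearly. Hence it suffices to bound, for integers $t\ge0$ with $m=t\Delta\le N$,

$$Z_m-\sum_L\Gamma*P_LF_{L,t}=\Big[Z_m-\sum_L\Gamma*W_{L,m}\Big]+\sum_L\Gamma*P_L(W_{L,m}-F_{L,t}).\tag{9}$$

Let $\tilde f_L$ be the part of $\tilde f$ in the band $L\le|k|<2L$. By i) and ii), $L^\beta\|\tilde f_L\|_2\to0$. Summing over all powers of two $L\ge L_0$ gives

$$\sum_{L\ge L_0}L^s\|\tilde f_L\|_2=o(L_0^{s-\beta})=o(\varepsilon).\tag{10}$$

The bracket in (9) is random only at frequencies $|k|<L_0$ and $|k|\ge2L_1$. The integrated variance of its $s$th derivative is thus at most $CNL_0^{2s+1}+o(1)\le CN^2\varepsilon^2$. The mean of that derivative has $L^2$ norm at most $CNh^r$ at frequencies below $L_0$, and $o(N\varepsilon)$ at the others, by (10). So the bracket has seminorm at most $CN\varepsilon$.

*Step 3: The followers.* Fix $L$ and $y\in\mathcal G_L$. If the follower is below its computed target at time $t$, it has risen at full speed since the last time it was not below. The symmetric statement holds if it is above. Consequently,

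$$|W_{L,m}(y)-F_{L,t}(y)|\le3+N|\psi_L*\tilde f(y)|+\max_{0\le j\le m}(|\zeta_j|-a_Lj),$$

where $\zeta_j$ is the sum of the last $j$ terms of $W_{L,m}(y)$, centered at their means.

Both the variance and the absolute value of a centered term are at most $v=CL\theta_L^2$. Put $\kappa=a_L/v$. Since $a_L\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$, the sequences $\exp\{\kappa(\pm\zeta_j-a_Lj)\}$ are supermartingales. The maximum above therefore exceeds $x>0$ with probability at most $2e^{-\kappa x}$, and its root mean square is at most $2v/a_L$.

The root mean square of $\psi_L*\tilde f$ over $\mathcal G_L$ equals its $L^2$ norm, which is at most $C\theta_L\|\tilde f_L\|_2$. On the frequencies of $P_L$, (4) gives $\hat\Gamma(k)\le C\theta_L^{-1}e^{-(hL/2)^r}$. Together with (5), this shows that

$$\|\Gamma*P_L(W_{L,m}-F_{L,t})\|_*\le Cw_L/a_L+CNL^s\|\tilde f_L\|_2.$$

By (10), the sum over $L$ is at most $CN\Lambda^2/Q+o(N\varepsilon)$.

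*Step 4: The budget.* It remains to check that $\Lambda^2\le C\varepsilon Q$. We have

$$w_L=\big(L^{s+1}+H^{-r}L^{s+1-r}\big)e^{-(hL/2)^r}.$$

If $r\le s+1$, then

$$\Lambda^2\le Ch^{-s-1}\big(1+(h/H)^r\log^2N\big)\le C\varepsilon Q.$$

If $r>s+1$, geometric summation gives $\Lambda^2\le Ch^{-s-1}+CH^{-r}L_0^{s+1-r}$. By (2),

$$H^{-r}L_0^{s+1-r}\asymp N^{\gamma\rho/2-\lambda(1-\rho)}=N^{\gamma-\rho/2}\,N^{-(\gamma-\gamma_2)(1-\rho/2)}.$$

This is $O(\varepsilon Q)$. At $\rho=\rho_0$ it is $o(\varepsilon Q)$ for each fixed $c$, so $C$ is independent of $c$. This proves (7). ∎

## IV. LOWER BOUNDS

We now allow every updating rule and bandwidth sequence in (1). In addition to i), we assume the following.

iii) The derivative $f^{(r+s)}$ does not vanish identically on $J$.

iv) The kernel $K$ and its first $s$ derivatives are bounded and integrable, and $\int|u|^r|K(u)|\,du<\infty$. The kernel has order $r$: its integral is one, its moments of orders $1,\ldots,r-1$ vanish, and its $r$th moment does not.

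*Theorem 2:* Assume i), iii), and iv), and let $\rho_0\le\rho<\rho_1$. Suppose that an estimator (1) satisfies $R_n\le c^2n^{-\rho}$ for some $c>0$ and all large $n$. If $\rho>\rho_0$, then

$$\limsup_{n\to\infty}n^{-\gamma}EB_n>0.$$

If $\rho=\rho_0$ and $c\le c_0$, then

$$\limsup_{n\to\infty}n^{-\gamma_0}EB_n\ge C^{-1}c^{-(r+s+1)/r}.$$

The positive constants $c_0$ and $C$ depend only on $f,K,J,r$, and $s$.

*Proof:* We may assume $EB_n=o(n)$, since $\gamma<1$. Write $\varepsilon_n=cn^{-\rho/2}$. Let $S(n)=\sum_{i\le n}h_i^r$, with $S(0)=0$, and interpolate linearly. Then $S$ is increasing and concave.

*Step 1: What updates can change.* For a smooth, compactly supported $g$, put $T_hg(y)=\int K(u)g(y+hu)\,du$. Differentiating in $h$, expanding $g'$, and using the vanishing moments gives $|\partial_hT_hg|\le Ch^{r-1}\|g^{(r)}\|_\infty$. Hence

$$|T_hg-T_{h'}g|\le C\min\big\{\|g\|_\infty,\ |h^r-h'^r|\,\|g^{(r)}\|_\infty\big\}.\tag{11}$$

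The updates at step $m$ change $m\int g\hat f_m$ by

$$D_m(g)=\sum_{i\in U_m}\big(T_{h_m}g-T_{h_{\tau_{m-1}(i)}}g\big)(X_i).$$

Over successive updates of term $i$, the decrements of the $r$th power of its bandwidth sum to at most $h_i^r$. At most $B_n$ different terms are updated by time $n$. Thus, for possibly random functions $g_m$ with $\|g_m\|_\infty\le C$ and $\|g_m^{(r)}\|_\infty\le Cl^{-r}$, (11) and Jensen's inequality yield

$$E\sum_{m\le n}|D_m(g_m)|\le C\min\big\{EB_n,\ l^{-r}S(EB_n)\big\}.\tag{12}$$

*Step 2: The bandwidths must be small.* By iii), there is a smooth $\varphi$ supported in $J$ with $\int\varphi f^{(r+s)}\ne0$. For $g=\varphi^{(s)}$, integration by parts and Taylor's formula give

$$ET_hg(X_1)-\int gf=(\kappa+o(1))h^r\quad\text{as }h\to0,$$

with $\kappa\ne0$. Take expectations in

$$n\int g(\hat f_n-f)=\sum_{i\le n}\Big(T_{h_i}g(X_i)-\int gf\Big)+\sum_{m\le n}D_m(g).$$

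The left side has mean at most $Cn\varepsilon_n$ in absolute value. By (12),

$$S(n)\le Cn\varepsilon_n+CS(EB_n)+O(1).$$

Since $EB_n=o(n)$, the ratios $v_n=S(n)/(n\varepsilon_n)$ satisfy $v_n\le C+o(1)+o(1)\max_{m<n}v_m$. They are therefore bounded, and $\limsup v_n\le C$. For large $n$, we conclude that

$$S(n)\le Cn\varepsilon_n,\qquad h_n^r\le C\varepsilon_n.\tag{13}$$

*Step 3: The cost of cancelling noise at scale $l$.* Consider

$$l_1:=C_1\varepsilon_n^{1/r}\ \le\ l\ \le\ l_2:=C_2^{-1}(n\varepsilon_n^2)^{-1/(2s+1)},\tag{14}$$

where $C_1$ and $C_2$ are large constants. This range is nonempty for large $n$ if $\rho>\rho_0$, and also if $\rho=\rho_0$ and $c\le c_0$. Note that $l_2\to0$.

Fix a nonzero smooth $\phi$ supported in $(0,1)$. Place $p=\lfloor|J|/l\rfloor$ functions $\phi_k(x)=\phi((x-x_k)/l)$ with disjoint supports in $J$, and put

$$g_k=l^s\phi_k^{(s)},\qquad Y_{k,m}=m\int g_k(\hat f_m-f).$$

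For $n\le m\le2n$, integration by parts and Bessel's inequality give $\sum_kEY_{k,m}^2\le Cn^2l^{2s+1}\varepsilon_n^2$. With $A=C_3nl^{s+1}\varepsilon_n$ and a suitable $C_3$, independent of $C_1$ and $C_2$, it follows that

$$\frac1p\sum_kEY_{k,m}^2\le\frac{A^2}2,\qquad\frac1p\sum_k\Pr(|Y_{k,m}|\le A)\ge\frac12.\tag{15}$$

Also $A\to\infty$, because $l\ge l_1$ and $\gamma_1<1$.

For $n<m\le2n$ we have

$$Y_{k,m}=Y_{k,m-1}+\xi_{k,m}+D_m(g_k),\qquad\xi_{k,m}=T_{h_m}g_k(X_m)-\int g_kf.$$

The variable $\xi_{k,m}$ is independent of $Y_{k,m-1}$ and satisfies

$$|\xi_{k,m}|\le C,\qquad|E\xi_{k,m}|\le Cl^{s+1}h_m^r\le CA/n,\qquad E\xi_{k,m}^2\ge l/C.\tag{16}$$

The middle bound follows from $E\xi_{k,m}=(-l)^s\int\phi_k(K_{h_m}*f^{(s)}-f^{(s)})$ and (13). For the last bound, note that $|g_k|\ge\|\phi^{(s)}\|_\infty/2$ on a set of probability at least $l/C$. Further, $|\int g_kf|\le Cl$, and $|T_{h_m}g_k-g_k|\le C(h_m/l)^r$ is small when $C_1$ is large.

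Let $\Phi(y)=(A^2+y^2)^{1/2}$. This function is convex, with $|\Phi'|\le1$ and $\Phi''\ge5^{-3/2}/A$ on $[-2A,2A]$. For large $n$, therefore,

$$\Phi(Y_{k,m})\ge\Phi(Y_{k,m-1})+\Phi'(Y_{k,m-1})\xi_{k,m}+\frac{\xi_{k,m}^2}{23A}\mathbf 1\{|Y_{k,m-1}|\le A\}-|D_m(g_k)|.$$

Take expectations, sum over $n<m\le2n$, and average over $k$. By (15) and (16),

$$\frac1p\sum_{m,k}E|D_m(g_k)|\ge\frac{nl}{CA}-CA.$$

By (14), $nl/A^2\ge C_2^{2s+1}/C_3^2$. For large $C_2$, the first term on the right is thus at least twice $CA$. Moreover, $\sum_k|D_m(g_k)|=D_m(\sum_k\pm g_k)$ for suitable random signs. Since the supports are disjoint, (12) applies and gives

$$\min\big\{EB_{2n},\ l^{-r}S(EB_{2n})\big\}\ge\frac1{Cl^{s+1}\varepsilon_n}.\tag{17}$$

*Step 4: The two extreme scales.* Taking $l=l_1$ in (17) yields

$$EB_{2n}\ge C^{-1}\varepsilon_n^{-(r+s+1)/r}=C^{-1}c^{-(r+s+1)/r}n^{\gamma_1}.$$

This settles the case $\rho=\rho_0$, and shows that $EB_{2n}\to\infty$ in both cases. Next take $l=l_2$ and bound $S$ by (13). With a constant $c'>0$ that may depend on $c$,

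$$(EB_{2n})^{1-\rho/2}\ge c'n^{\rho/2-\lambda(1-\rho)}=c'n^{\gamma_2(1-\rho/2)}.$$

The last two displays prove the theorem. ∎

Below the order $n^{\gamma_0}$, updates do not even improve the constant in the risk.

*Theorem 3:* Assume i) and iv). If $h_n\asymp n^{-1/(2r+2s+1)}$ and $EB_n=o(n^{\gamma_0})$, then

$$R_n\ge R_{REK,n}-o(n^{-\rho_0}),$$

where $R_{REK,n}$ is the risk of the recursive estimator with the same bandwidths.

*Proof:* Put $Z=n^{\rho_0/2}(\hat f_{REK,n}^{(s)}-f^{(s)})$ and $Z'=n^{\rho_0/2}(\hat f_n^{(s)}-\hat f_{REK,n}^{(s)})$. Uniformly on $J$, the variable $Z(x)$ is a sum of independent terms with bounded total mean and variance. Their fourth central moments sum to $O(1/(nh_n))$, so $EZ(x)^4\le C$. Also,

$$E\int|Z'|\le Cn^{\rho_0/2-1}h_n^{-s}EB_n\to0.$$

For every $T>0$, considering $|Z|\le T$ and $|Z|>T$ separately gives

$$(Z+Z')^2\ge Z^2-Z^4/T^2-2T|Z'|.$$

Integrate over $J$, take expectations, and let first $n$ and then $T$ tend to infinity. ∎

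Under i), iii), and iv), the off-line risk with optimal bandwidth is asymptotic to a positive constant times $n^{-\rho_0}$, cf. [6, eq. (15)]. Following [6], define the efficiency as

$$\liminf_{n\to\infty}\,(R_{OFL,n}/R_n)^{1/\rho_0}.$$

Eliminating $c$ from Theorems 1 and 2 gives the following result.

*Corollary:* Assume i) and iii), and let $K$ be given by (3). Among the estimators (1) with $\limsup n^{-\gamma_0}EB_n\le b$, the supremum of the efficiency lies between $C^{-1}b^{1/\gamma_0}$ and $Cb^{1/\gamma_0}$ for all large $b$. The upper bound holds for every kernel satisfying iv).

TABLE I
THE CRITICAL EXPONENT $\gamma_0$

| | $s=0$ | $s=1$ | $s=2$ |
|---|---|---|---|
| $r=2$ | 3/5 | 4/7 | 5/9 |
| $r=4$ | 5/9 | 6/11 | 7/13 |
| $r=6$ | 7/13 | 8/15 | 9/17 |

Table I covers the orders and derivatives tabulated in [6]. In each case, under the conditions of the corollary, any prescribed efficiency is attained with $O(n^{\gamma_0})$ updates. The constants depend on $f$, and we have not determined the smallest $b$ that gives efficiency one.
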